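# On Sharpness and Robust Recovery for Sparse Regularization with a Gauge: from a Single Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known criteria for sharpness in regularization with a gauge $J$ involve descent steps of arbitrarily small length. In this paper, we show that it is largely enough to test steps of one length $\eta$. This test presupposes neither uniqueness, nor optimality, nor a constraint qualification. For every semialgebraic or definable gauge, a bound at one noise level extends to all noise levels with almost the same constant, and noiseless recovery within $\eta$ is exact, outside a set of signals of volume $O(\sqrt\eta)$. This estimate holds on compact sets of generic signals of a given complexity. It is uniform over all measurement matrices, and the exponent $1/2$ is optimal. For polyhedral functions of eigenvalues and singular values, we prove a pointwise, dimension-free version with no loss in the constant. Applications to group sparsity, nuclear norm and semidefinite optimization are given.

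## 1 Introduction

Let $A\in\mathbb R^{m\times n}$, and suppose that a signal $x_0$ is observed through $b_0=Ax_0$. The usual way to reconstruct it is to choose a closed gauge $J$ and solve
$$\min_x J(x)\quad\text{s.t.}\quad Ax=b_0. \tag{$P_J$}$$
If only a vector $b$ with $\|b-b_0\|\le\delta$ is available, one turns to Morozov regularization
$$\min_x J(x)\quad\text{s.t.}\quad\|Ax-b\|\le\delta \tag{1.1}$$
or to Tikhonov regularization
$$\min_x\ \tfrac12\|Ax-b\|^2+\mu J(x). \tag{1.2}$$
Call $h$ a *descent step* at $x\in\operatorname{dom}J$ if $J(x+h)\le J(x)$, and put
$$\alpha_\eta(x):=\inf\Big\{\frac{\|Ah\|}{\eta}: h\text{ is a descent step at }x,\ \|h\|=\eta\Big\},\qquad \alpha(x):=\inf_{\eta>0}\alpha_\eta(x).$$

For the $\ell_1$ norm, uniqueness is equivalent to recovery with a linear rate [9]. For a gauge, Chandrasekaran, Recht, Parrilo and Willsky [4] bounded the error of (1.1) by $2\delta/\alpha(x_0)$. Fadili, Nghia and Tran [7] related such bounds to sharp minima for continuous $J$. He, Kan and Song [10] treated closed gauges, assuming that $J$ is polyhedral or that the feasible set meets $\operatorname{ri}(\operatorname{dom}J)$. Their main theorem gives eight equivalent conditions for sharpness, among them the strict Robinson condition
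$$0\in\operatorname{int}\big(\partial J(x_0)+\operatorname{Im}A^T\big), \tag{SR}$$
and they derive linear rates from these. Strong minima are characterized in [6]. For continuous $J$, Nghia, Pham and Vo [14] characterized the linear rate itself by a tangent cone condition, which also describes isolated calmness [15].

All of these criteria are infinitesimal, and they apply only when $x_0$ solves $(P_J)$ exactly. A lower bound on $\alpha_\eta(x_0)$ for one $\eta$ is much weaker: it controls the error only down to accuracy $\eta$. Bounds of this localized type are common in statistics [16], and the work of Kostin, Krahmer and Stöger [12, 13] shows that scale matters for the nuclear norm.

Two earlier results are closest to ours in spirit. For uniform $\ell_1$ recovery, Kashin and Temlyakov [11] showed that an approximate guarantee implies an exact one. Gortler and Thurston [8] used $k$-extreme points to prove that generic unique solutions of semidefinite programs are strictly complementary. In their result $A$ is fixed and uniqueness is exact. (Genericity in the objective, a different question, is studied in [3].)

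In this paper, we obtain (SR) and the linear rates of [10] from information at one scale, without a constraint qualification.

* For every definable gauge, $\alpha_\eta(x)\ge a$ implies $\alpha(x)\ge(1-\varepsilon)a$, and a noiseless error at most $\eta$ implies $\alpha(x)>0$, except on a set of signals of volume $C\sqrt\eta$ (Theorem 3.3). The constant $C$ does not depend on $A$ or $a$, and the exponent cannot be improved.
* For polyhedral spectral gauges, $\alpha(x_0)$ is at least the smallest value of $\alpha_\eta$ over the rotations of $x_0$ within distance $4\eta$. This yields a new necessary and sufficient condition for (SR) at every point (Theorem 3.6).
* For group sparsity with random directions, passing from one scale to all scales multiplies the failure probability by an explicit factor independent of $A$ and $n$ (Theorem 4.1).

The paper is arranged as follows. Section 2 collects notation and auxiliary facts. Section 3 contains the main theorems and the examples showing their limits. Section 4 treats particular regularizers, and Section 5 concludes.

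## 2 Preliminaries

Norms are Euclidean (Frobenius for matrices) unless indicated, $B_\rho(x)$ is a closed ball, and $\inf\emptyset=+\infty$. The support function of a set $S$ is $\sigma_S$. Throughout, $J$ is proper, lsc and convex. Closed gauges are the main case, but homogeneity is not needed.

The descent steps at $x$ form a closed convex set containing $0$. Hence $\alpha_\eta(x)$ is nondecreasing in $\eta$ and is attained when finite. For $a\ge 0$, we have $\alpha_\eta(x)>a$ exactly when
$$J(u)\le J(x),\quad\|A(u-x)\|\le a\eta\quad\Longrightarrow\quad\|u-x\|<\eta .$$
This is what we mean by a bound at a single noise level. The point $x$ is the unique solution of $(P_J)$ with $b_0=Ax$ if and only if $\alpha_\eta(x)>0$ for all $\eta>0$. We write
$$\operatorname{err}(x):=\sup\{\|u-x\|: u\text{ solves }(P_J)\text{ with }b_0=Ax\},$$
with $\operatorname{err}(x):=+\infty$ if there is no solution.

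When $\partial J(x)\ne\emptyset$, the critical cone and its conic singular value are
$$C_J(x):=\{h:\sigma_{\partial J(x)}(h)\le0\},\qquad\alpha_*(x):=\inf\{\|Ah\|:h\in C_J(x),\ \|h\|=1\}.$$
The next lemma is essentially contained in [4, 7, 10]. We include the proof to show that no qualification is needed.

**Lemma 2.1.** *Let $\partial J(x_0)\neq\emptyset$ and $\|b-Ax_0\|\le\delta$.*

(i) *$\alpha_*(x_0)\le\alpha(x_0)$, with equality if $J(x_0)>\inf J$. If $\alpha(x_0)>0$, every solution of (1.1) is within $2\delta/\alpha(x_0)$ of $x_0$.*

(ii) *$\alpha_*(x_0)>0$ if and only if (SR) holds.*

(iii) *Under (SR), there are $\kappa>0$ and $\beta\ge0$ such that*
$$J(x)-J(x_0)+\beta\|A(x-x_0)\|\ge\kappa\|x-x_0\|\quad\text{for all }x. \tag{2.1}$$
*Thus $x_0$ is a sharp solution of $(P_J)$, and every solution of (1.2) is within $(\delta+\beta\mu)^2/(2\kappa\mu)$ of $x_0$.*

*Proof.* (i) Descent steps lie in $C_J(x_0)$. If $J(x_0)>\inf J$, they generate a dense subcone by [17, Theorem 23.7]. For a solution $x$ of (1.1), $x-x_0$ is a descent step and $\|A(x-x_0)\|\le2\delta$.

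(ii) By separation, (SR) fails exactly when some $h\ne0$ satisfies $\langle v+A^Ty,h\rangle\le0$ for all $v\in\partial J(x_0)$ and all $y$. This says that $h\in\operatorname{Ker}A\cap C_J(x_0)$.

(iii) Choose finitely many points $v_i+A^Ty_i$, with $v_i\in\partial J(x_0)$, whose convex hull contains a ball $B_\kappa(0)$. The subgradient inequality gives (2.1) with $\beta=\max_i\|y_i\|$. If $x$ solves (1.2) and $s=\|Ax-b\|$, then
$$\kappa\|x-x_0\|\le\frac{\delta^2-s^2}{2\mu}+\beta(s+\delta)\le\frac{(\delta+\beta\mu)^2}{2\mu}.\qquad\square$$

For $x\in\operatorname{dom}J$, put $\hat x=(x,J(x))$. Let $F(x)$ be the face of $\operatorname{epi}J$ having $\hat x$ in its relative interior, and let $Z(x)$ be the parallel subspace. The face $F(x)$ is closed and lies in the graph of $J$, so $Z(x)$ contains no nonzero vertical vector. The signals of *complexity at most $k$* form the set
$$\Sigma_k:=\{x\in\operatorname{dom}J:\dim F(x)\le k\}.$$
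For the $\ell_1$ and $\ell_1/\ell_2$ norms, $\dim F(x)$ counts the nonzero entries or groups. For the nuclear norm it equals $j(j+1)/2$ at a matrix of rank $j$.

Write $x'\preceq u$ if $\hat x'\in F(u)$. In that case $\hat u=\theta\hat x'+(1-\theta)q$ for some $\theta\in(0,1]$ and $q\in\operatorname{epi}J$. Therefore
$$J(u+\theta h)-J(u)\le\theta\,[J(x'+h)-J(x')]\quad\text{for all }h. \tag{2.2}$$
We call $\mathcal F\subset\operatorname{dom}J$ *extremal* if $u\in\mathcal F$ and $x'\preceq u$ imply $x'\in\mathcal F$.

"Definable" refers to a fixed o-minimal structure on the real field, for instance the semialgebraic sets. We use three standard facts [5].

* First-order formulas in definable data describe definable sets.
* A definable set has a finite partition into definable $C^1$ submanifolds. The partition can be made compatible with a given definable subset, and such that a given definable function on that subset is continuous on each piece.
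* In a definable family of subsets of $\mathbb R$, the number of connected components is bounded.

We write $\operatorname{vol}$ for the Riemannian volume of a submanifold. The following is a simple form of the classical tube estimates [18].

**Lemma 2.2.** *Let $\Omega$ be a definable $C^1$ submanifold, $M\subset\Omega$ a compact set, and $\{S_p\}$ a definable family of subsets of $\Omega$. There is $C$ such that, for all $p$ and all $\rho>0$,*
$$\operatorname{vol}\{x\in M\setminus S_p: B_\rho(x)\cap S_p\ne\emptyset\}\le C\rho .$$

*Proof.* Since $\operatorname{vol}M<\infty$, only small $\rho$ matter. By compactness we may assume that $M\subset B_\gamma(\bar x)$, where the projection $\pi$ onto the tangent space $T_{\bar x}\Omega\cong\mathbb R^D$ is bi-Lipschitz on $\Omega\cap B_{2\gamma}(\bar x)$.

Let $S^0=\pi(S_p\cap B_{2\gamma}(\bar x))$, and obtain $S^i$ from $S^{i-1}$ by adding the segment $[-\rho,\rho]$ along the $i$th axis. For $\rho<\gamma$, $\pi$ maps the set in question into $S^D\setminus S^0$. Every line parallel to the $i$th axis meets $S^{i-1}$ in at most $N$ intervals, where $N$ is independent of the line, of $p$ and of $\rho$. Such a line therefore meets $S^i\setminus S^{i-1}$ in length at most $2N\rho$. All these sets lie in a fixed ball, so Fubini's theorem and summation over $i$ finish the proof. $\square$

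## 3 Sharpness from a Single Noise Level for Sparse Regularization with a Gauge

We begin with a property of $J$ alone. Call $x\in\Sigma_k$ *round with constant $L>0$* if $\partial J(x)\neq\emptyset$ and the following holds. Whenever $0<\eta\le1/L$, $\|u-x\|\le\eta$ and $J(u)\le J(x)$, there exists
$$x'\in\Sigma_k\quad\text{with}\quad x'\preceq u\quad\text{and}\quad\|x'-x\|\le L\sqrt\eta .$$
The property persists when $L$ is increased. The proof below is a quantitative use of the farthest-point argument behind the theorems of Straszewicz [17, Theorem 18.6] and Asplund [1].

**Lemma 3.1.** *The round points are dense in $\Sigma_k$.*

*Proof.* Let $O$ be an open set meeting $\Sigma_k$. Choose $x_0\in\Sigma_k\cap O$ with $d=\dim F(x_0)$ minimal, and choose $\varepsilon>0$ with $B_\varepsilon(x_0)\subset O$. Let $W$ be a complement of $Z(x_0)$ in $\mathbb R^{n+1}$ that contains the vertical direction. Then $\hat x_0$ is an extreme point of the compact convex set
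$$K=\operatorname{epi}J\cap(\hat x_0+W)\cap B_\varepsilon(\hat x_0).$$
It is thus outside the compact convex hull of $K'=\{q\in K:\|q-\hat x_0\|=\varepsilon\}$. Hence some vector $e$ satisfies $\langle e,q-\hat x_0\rangle>\varepsilon^2$ on $K'$.

Let $p$ maximize $\|q-\hat x_0\|^2-\langle e,q-\hat x_0\rangle$ over $K$. The maximum is nonnegative, so $p\notin K'$. Expanding about $p$ gives, with $w=e-2(p-\hat x_0)$,
$$\|q-p\|^2\le\langle w,q-p\rangle\quad\text{for all }q\in K. \tag{3.1}$$
So $p$ is extreme in $K$, and since $p\notin K'$, it is extreme in $\operatorname{epi}J\cap(p+W)$. As $W$ contains the vertical direction, $p=\hat x$ for some $x\in O$. Moreover $Z(x)\cap W=\{0\}$, so $\dim F(x)\le d$. Minimality of $d$ gives $Z(x)\oplus W=\mathbb R^{n+1}$. We show that $x$ is round.

Let $P$ be the projection onto $W$ along $Z(x)$. If $q\in\operatorname{epi}J$ is close to $\hat x$, then $\hat x-(I-P)(q-\hat x)\in F(x)$. The midpoint of this point and $q$ is $\hat x+\frac12P(q-\hat x)$, which lies in $K$. By (3.1), there is $\gamma>0$ such that
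$$\|P(q-\hat x)\|^2\le\ell(q):=2\langle w,P(q-\hat x)\rangle\quad\text{for all }q\in\operatorname{epi}J\cap B_\gamma(\hat x). \tag{3.2}$$
Write $\ell(u,t)=\langle y,u-x\rangle+s(t-J(x))$. Taking $q$ vertically above $\hat x$ shows that $s>0$. By convexity $\ell\ge0$ on all of $\operatorname{epi}J$, so $-y/s\in\partial J(x)$.

Now let $\|u-x\|\le\eta$ and $J(u)\le J(x)$. Then
$$\ell(\hat u)\le\|y\|\eta,\qquad\|\hat u-\hat x\|\le(1+\|y\|/s)\eta.$$
For small $\eta$, the compact convex set $F(u)\cap(\hat u+W)\cap B_\gamma(\hat x)$ contains $\hat u$. It therefore has an extreme point $q$ with $\ell(q)\le\ell(\hat u)$. By (3.2), $\|P(q-\hat x)\|\le\sqrt{\|y\|\eta}$, while $(I-P)(q-\hat x)=(I-P)(\hat u-\hat x)$. Hence $\|q-\hat x\|\le L\sqrt\eta<\gamma$ for small $\eta$, with $L$ independent of $u$ and $\eta$.

It follows that $q$ is extreme in $F(u)\cap(\hat u+W)$. Write $q=\hat x'$, so that $x'\preceq u$. Since $F(x')\subset F(u)$, extremality gives $Z(x')\cap W=\{0\}$. Thus $\dim F(x')\le d\le k$. $\square$

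Suppose now that $J$ is definable. Then so are $\Sigma_k$, the set of round points, and the infimum $L(x)$ of the admissible constants. Partition $\Sigma_k$ into finitely many definable $C^1$ submanifolds, compatibly with the round points and with $L(\cdot)$ continuous on each piece of its domain. Let $\Omega_k$ be the union of the interiors of the pieces relative to $\Sigma_k$.

A locally closed set with empty interior is nowhere dense, so $\Omega_k$ is open and dense in $\Sigma_k$. By Lemma 3.1 all its points are round, with a common constant on each compact subset. **The set $\Omega_k$ depends only on $J$ and $k$, not on $A$.** Volume on $\Omega_k$ is taken piece by piece.

**Lemma 3.2.** *Let $J$ be definable, $M\subset\Omega_k$ compact, and $\{\mathcal F_p\}$ a definable family of extremal sets. There is $C$ such that, for all $p$ and all $\eta>0$,*
$$\operatorname{vol}\{x\in M\setminus\mathcal F_p:\ \exists u\in\mathcal F_p\text{ with }\|u-x\|\le\eta,\ J(u)\le J(x)\}\le C\sqrt\eta .$$

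*Proof.* We may assume that $\eta$ is small and that $M$ lies in one piece $\Omega$ of $\Omega_k$. For $x$ in the displayed set, roundness gives $x'\in\Sigma_k\cap B_{L\sqrt\eta}(x)$ with $x'\preceq u$. By extremality, $x'\in\mathcal F_p$. Since $\Omega$ is open in $\Sigma_k$ and $M$ is compact, $x'\in\Omega$. Apply Lemma 2.2 with $S_p=\mathcal F_p\cap\Omega$ and $\rho=L\sqrt\eta$. $\square$

We can now state the first main result.

**Theorem 3.3.** *Let $J$ be definable, $M\subset\Omega_k$ compact, and $\varepsilon\in(0,1)$. There is a constant $C$ such that, for every $m$, every $A\in\mathbb R^{m\times n}$ and all $a,\eta>0$:*

(i) $\operatorname{vol}\{x\in M:\ \alpha_\eta(x)\ge a,\ \alpha(x)<(1-\varepsilon)a\}\le C\sqrt\eta$;

(ii) $\operatorname{vol}\{x\in M:\ \operatorname{err}(x)\le\eta,\ \alpha(x)=0\}\le C\sqrt\eta$.

*Proof.* Fix a finite set $\mathcal E$ in the open unit ball such that $\max_{e\in\mathcal E}\langle e,h\rangle\ge(1-\varepsilon)\|h\|$ for all $h$.

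(i) For $e\in\mathcal E$, let
$$\mathcal F_e=\{u\in\operatorname{dom}J:\ a\langle e,h\rangle\le\|Ah\|\text{ for every descent step }h\text{ at }u\}.$$
These sets are extremal by (2.2). They belong to one definable family with parameters $(A^TA,a,e)$, whatever $m$ is.

Suppose that $\alpha_\eta(x)\ge a$. On the closed set $\{u:J(u)\le J(x)\}$, consider
$$\varphi(u)=a\langle e,u-x\rangle-\|A(u-x)\|.$$
We have $\varphi(x)=0$. If $\|u-x\|\ge\eta$, then $\|A(u-x)\|\ge a\|u-x\|$, and so $\varphi(u)<0$. Hence $\varphi$ has a maximizer $u$, and $\|u-x\|<\eta$. For any descent step $h$ at $u$,
$$0\ge\varphi(u+h)-\varphi(u)\ge a\langle e,h\rangle-\|Ah\|,$$
so $u\in\mathcal F_e$.

By Lemma 3.2, outside a set of volume $C\sqrt\eta$, every $x\in M$ with $\alpha_\eta(x)\ge a$ belongs to all the sets $\mathcal F_e$. For such $x$, we have $\alpha(x)\ge(1-\varepsilon)a$.

(ii) Let $\mathcal G_e$ be the set of $u\in\operatorname{dom}J$ at which every descent step $h\in\operatorname{Ker}A$ satisfies $J(u+h)=J(u)$ and $\langle e,h\rangle\le0$. These sets also form a definable family, and they are extremal by (2.2).

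If $\operatorname{err}(x)\le\eta$, the solution set for the data $Ax$ is nonempty and compact. A maximizer $u$ of $\langle e,\cdot\rangle$ over it lies in $\mathcal G_e\cap B_\eta(x)$ and satisfies $J(u)\le J(x)$. By Lemma 3.2, outside a set of volume $C\sqrt\eta$, such an $x$ belongs to every $\mathcal G_e$. It is then the unique solution.

It remains to consider unique solutions with $\alpha(x)=0$. For any $\eta'>0$, they lie in the increasing union over $j$ of the sets $\{\alpha_{\eta'}\ge1/j,\ \alpha=0\}$. By (i), their volume in $M$ is at most $C\sqrt{\eta'}$, hence zero. $\square$

**Remark 3.1.** Outside the set in (i), $\alpha_\eta(x)\ge a$ bounds the error of (1.1) by $2\delta/((1-\varepsilon)a)$ for every $\delta$. Outside the set in (ii), recovery within $\eta$ is exact and has a linear rate. If $J$ is a gauge and $J(x)>0$, Lemma 2.1 gives (SR) in both cases. In particular a dual solution exists, whereas [10] secures one through its Assumption 3.1. The theorem covers every atomic gauge with a compact semialgebraic set of atoms, such as a tensor nuclear norm. The constant $C$ is not explicit.

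**Proposition 3.4.** *There is a semialgebraic norm on $\mathbb R^5$ for which neither bound in Theorem 3.3 can be replaced by $o(\sqrt\eta)$, whichever open dense subset of $\Sigma_1$ is used as $\Omega_1$.*

*Proof.* Let $\xi(t)=(1,t,t^2,t^3,t^4)$, and let $J$ have unit ball $\operatorname{conv}\{\pm\xi(t):|t|\le1\}$. Then $\Sigma_1$ consists of the multiples of the $\xi(t)$. We have $J(u)\ge u_1$. For $u_1>0$, equality holds exactly when $u=u_1\int\xi\,d\nu$ for a probability measure $\nu$ on $[-1,1]$.

Let $M\subset\Omega_1$ be a small compact neighborhood in $\Sigma_1$ of a point $c_0\xi(t_0)$, where $c_0>0$ and $|t_0|<1$. Put $s=t-t_0$. For small $l>0$, define $A$ by
$$A\xi(t)=\big(1,\ s,\ (s^2-l^2)^2\big).$$
Take $x=c\,\xi(t_0+s_0)\in M$ with $|s_0|<l$. The solutions of $(P_J)$ are the points $c\int\xi\,d\nu$ with
$$\int s\,d\nu=s_0,\qquad\int(s^2-l^2)^2d\nu=(s_0^2-l^2)^2\in(0,l^4]. \tag{3.3}$$
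Jensen's inequality gives $\int s^2d\nu\le2l^2$. By Taylor's formula at $t_0+s_0$, all solutions lie within $C_1l^2$ of $x$, where $C_1$ depends only on $M$. As $x$ is itself a solution, the choice $\eta=2C_1l^2$ gives $\operatorname{err}(x)<\eta$ and $\alpha_\eta(x)>0$.

Consider the probability measures with $\int s\,d\nu=s_0$ supported on $s=\pm l$ and on $s=\pm2l$. They give the second integral in (3.3) the values $0$ and $9l^4$. A mixture of the two satisfies (3.3) and has positive variance. So $x$ is not the unique solution, and $\alpha(x)=0$.

These signals fill a volume of order $l$, that is, of order $\sqrt\eta$. This settles (ii). For (i), choose $a>0$ so small that half of this volume has $\alpha_\eta\ge a$. $\square$

**Remark 3.2.** Definability cannot be dropped. Take the atoms $\pm\xi(t)=\pm(1,t,t^2,\psi(t))$, where $\psi'$ is continuous and strictly increasing and $\psi''=0$ almost everywhere. Let $A$ delete the third coordinate. By strict convexity of $\psi$, $\operatorname{err}=0$ on $\Sigma_1$. But for almost every $t$, the descent steps
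$$\tfrac12\big(\xi(t+s)+\xi(t-s)\big)-\xi(t)=(0,0,s^2,o(s^2))$$
show that $\alpha(\xi(t))=0$.

Nor can the theorem hold at every point. Put $l=0$ in Proposition 3.4. Then $\operatorname{err}=0$ on $\Sigma_1$, while the same second differences give $\alpha(\xi(t_0))=0$.

A pointwise theorem does hold for the most common regularizers. Let the signal space be a finite product of factors of two kinds:

* real symmetric or complex Hermitian matrices, acted on by $X\mapsto UXU^*$;
* real or complex rectangular matrices, acted on by $X\mapsto UXV^*$.

Here $U,V$ are orthogonal or unitary, and $G$ denotes the compact product group. The *Hermitian form* of a block $X$ is $X$ itself in the first case and $\left(\begin{smallmatrix}0&X\\X^*&0\end{smallmatrix}\right)$ in the second. Let $\lambda(x)$ list the eigenvalues of these Hermitian forms, in nonincreasing order within each block. We call $J$ *polyhedral spectral* if
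$$J(x)=\langle c,x\rangle+f(\lambda(x)),$$
where $f$ is a proper polyhedral convex function that is invariant under permutations within each block.

Blocks of order one give all polyhedral functions. The class also contains the $\ell_1/\ell_2$, nuclear, spectral and Ky Fan norms, and the semidefinite conic gauges of [10].

We recall some matrix facts [2]. Given orthonormal bases, let $\operatorname{diag}x$ list the diagonal entries of the Hermitian forms. Schur's majorization theorem gives
$$f(\operatorname{diag}x)\le f(\lambda(x)), \tag{3.4}$$
with equality for eigenbases. In particular $J$ is lsc and convex.

Given $x_0$ and $z$, replace the ordered eigenvalues or singular values in a decomposition of each block of $z$ by those of $x_0$. We say that the resulting point $x\in Gx_0$ is *aligned with $z$*. The Hermitian forms of $x$ and $z$ are diagonal in common bases, with diagonals $\lambda(x_0)$ and $\lambda(z)$. The inequalities of Hoffman–Wielandt, Mirsky and Weyl give
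$$\|x-z\|\le\|x_0-z\|,\qquad\|\lambda(x_0)-\lambda(z)\|_\infty\le\|x_0-z\|. \tag{3.5}$$

Fix $x_0\in\operatorname{dom}J$ and put $\lambda^0=\lambda(x_0)$. Since $f$ is polyhedral, $\partial f(\lambda^0)\neq\emptyset$, and there is $r>0$ such that
$$f(\lambda^0+w)=f(\lambda^0)+\sigma_{\partial f(\lambda^0)}(w)\quad\text{whenever }\|w\|_\infty\le r. \tag{3.6}$$
For the $\ell_1/\ell_2$ norm, the nuclear norm and the semidefinite cone, $r$ can be taken to be the smallest nonzero group norm, singular value and eigenvalue of $x_0$, respectively.

The next lemma reverses the subgradient inequality, at the price of a small rotation of the base point.

**Lemma 3.5.** *Let $J$ be polyhedral spectral. Then $\partial J(x_0)\ne\emptyset$. If $\|h\|\le r/2$ and $x\in Gx_0$ is aligned with $z=x_0-2h$, then*
$$\|x-x_0\|\le4\|h\|\qquad\text{and}\qquad J(x+h)-J(x)\le\sigma_{\partial J(x_0)}(h).$$

*Proof.* The first inequality follows from (3.5). The linear term adds $\langle c,h\rangle$ to both sides of the second, so assume that $c=0$.

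For each Hermitian form of $x_0$, choose an orthonormal eigenbasis ordered by nonincreasing eigenvalue. Within each eigenspace, choose it so that the compression of the Hermitian form of $z$ is diagonal with nonincreasing entries. Then $\operatorname{diag}x_0=\lambda^0$. Put $\zeta=\operatorname{diag}z$.

Let $v\in\partial f(\lambda^0)$. By (3.4), the linear functional $\langle v,\operatorname{diag}(\cdot)\rangle$ is a subgradient of $J$ at $x_0$. Hence
$$\langle v,\lambda^0-\zeta\rangle=2\langle v,\operatorname{diag}h\rangle\le2\sigma_{\partial J(x_0)}(h). \tag{3.7}$$
We claim that
$$\langle v,\zeta\rangle\le\langle v,\lambda(z)\rangle. \tag{3.8}$$

It suffices to treat one block. Let $Y$ be the Hermitian form of $z$ in that block. The vector $v$ is a constant vector plus a nonnegative combination of the indicator vectors of its nonempty superlevel sets $I$. Constant vectors give equality in (3.8), by the trace. So it is enough to show that $\sum_{i\in I}\zeta_i\le\sum_{i\in I}\lambda_i(Y)$.

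Interchanging two entries of $\lambda^0$ in the subgradient inequality gives $(v_i-v_j)(\lambda^0_i-\lambda^0_j)\ge0$. Let $\{p+1,\dots,q\}$ be the indices at which $\lambda^0$ has the same value as at the last index of $I$. Then
$$\{1,\dots,p\}\subset I\subset\{1,\dots,q\}.$$
Let $Y'$ be the leading principal submatrix of $Y$ of order $q$. Its trailing principal submatrix of order $q-p$ is diagonal, with entries $\zeta_{p+1}\ge\dots\ge\zeta_q$. Two applications of Cauchy's interlacing theorem give
$$\lambda_i(Y)\ge\lambda_i(Y')\quad(i\le q),\qquad\lambda_i(Y')\le\zeta_i\quad(p<i\le q).$$
Therefore
$$\sum_{i\in I}\lambda_i(Y)\ge\operatorname{tr}Y'-\sum_{i\le q,\ i\notin I}\lambda_i(Y')\ge\operatorname{tr}Y'-\sum_{i\le q,\ i\notin I}\zeta_i=\sum_{i\in I}\zeta_i,$$
which proves (3.8).

By alignment and (3.5)–(3.8),
$$J(2x-z)=f\big(2\lambda^0-\lambda(z)\big)=J(x_0)+\sigma_{\partial f(\lambda^0)}\big(\lambda^0-\lambda(z)\big)\le J(x_0)+2\sigma_{\partial J(x_0)}(h).$$
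Finally, $x+h=\frac12(2x-z)+\frac12x_0$ and $J(x)=J(x_0)$. Convexity completes the proof. $\square$

**Theorem 3.6.** *Let $J$ be polyhedral spectral, let $x_0\in\operatorname{dom}J$, and let $A$ be arbitrary. Put*
$$\alpha^G_\eta(x_0):=\inf\{\alpha_\eta(x):x\in Gx_0,\ \|x-x_0\|\le4\eta\}.$$
*Then*
$$\alpha^G_\eta(x_0)\le\alpha_*(x_0)\quad\text{for all }\eta\in(0,r/2],\qquad\lim_{\eta\downarrow0}\alpha^G_\eta(x_0)=\alpha_*(x_0). \tag{3.9}$$
*Moreover, the following conditions are equivalent:*

(i) *(SR) holds at $x_0$;*

(ii) *for some $\eta\in(0,r/2]$, no point of $Gx_0\cap B_{4\eta}(x_0)$ has a descent step of length $\eta$ in $\operatorname{Ker}A$.*

*If $\alpha^G_\eta(x_0)>0$ for one $\eta\le r/2$, the error of (1.1) is at most $2\delta/\alpha^G_\eta(x_0)$ for every $\delta$.*

*Proof.* Let $h\in C_J(x_0)$ be a unit vector. By Lemma 3.5, $\eta h$ is a descent step at some point of $Gx_0\cap B_{4\eta}(x_0)$. This gives the inequality in (3.9). Together with Lemma 2.1, it also gives (ii)$\Rightarrow$(i) and the error bound.

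For the limit, we may assume that $\ell=\liminf_{\eta\downarrow0}\alpha^G_\eta(x_0)$ is finite. There are then points $x_j=g_jx_0\to x_0$ and unit vectors $h_j\in C_J(x_j)$ with $\|Ah_j\|\to\ell$. Along a subsequence, $h_j\to h$ and $g_j\to g$, where $gx_0=x_0$.

By invariance of $f\circ\lambda$, every $v\in\partial J(x_0)=\partial J(gx_0)$ has the form $c+gv_0$ with $v_0\in\partial(f\circ\lambda)(x_0)$. Thus $v$ is the limit of $c+g_jv_0\in\partial J(x_j)$, and so $\langle v,h\rangle\le0$. Hence $h\in C_J(x_0)$ and $\alpha_*(x_0)\le\ell$. This proves the limit, and with it (i)$\Rightarrow$(ii). $\square$

**Remark 3.3.** Condition (ii) can be added to the equivalent conditions for sharpness in [10]. Unlike those, it involves no subgradient or cone, and it asks only for approximate recovery. When $G$ acts trivially, the theorem reduces to the equivalence of uniqueness and sharpness for polyhedral functions. In general the rotations are needed, since unique solutions can fail to have a linear rate [14, Example 3.4].

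For this class, Theorem 3.3 improves as well, and it holds on every orbit.

**Corollary 3.7.** *Let $J$ be polyhedral spectral, and let $\mathbb P$ be the invariant probability on the orbit $\mathcal O=Gx_0$. There is $C$ such that, for all $A$, $a\ge0$ and $\eta\in(0,r/2]$:*

(i) $\mathbb P\{\alpha_*\le a<\alpha_\eta\}\le C\eta$;

(ii) $\mathbb P\{\operatorname{err}\le\eta\text{ and (SR) fails}\}\le C\eta$.

*Moreover, if $\operatorname{err}\le r/4$ on all of $\mathcal O$, then (SR) holds on all of $\mathcal O$.*

*Proof.* The orbit is a compact semialgebraic manifold, and $\mathbb P$ is its normalized volume. By Lemma 3.5, a point with $\alpha_*\le a$ is within $4\eta$ of $\{x\in\mathcal O:\alpha_\eta(x)\le a\}$. Lemma 2.2 gives (i). Taking $a=0$ and $\eta\downarrow0$ shows that the unique solutions violating (SR) form a null set.

Next let $x\in\mathcal O$ and $u\in B_\eta(x)\cap\operatorname{dom}J$, and let $x'\in\mathcal O$ be aligned with $u$. By (3.5), $\|x'-x\|\le2\eta$. By (3.6), $J$ is finite and affine on $[x',2u-x']$, so $x'\preceq u$. The argument with the sets $\mathcal G_e$ in Theorem 3.3 therefore applies on $\mathcal O$, with $2\eta$ in place of $L\sqrt\eta$. This proves (ii).

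Finally, suppose that $\operatorname{err}\le r/4$ on $\mathcal O$. For $x\in\mathcal O$, let $x+h$ be a solution for the data $Ax$, and put $\Delta(x)=J(x)-J(x+h)\ge0$. The function $\Delta$ is bounded, because $\|h\|\le r/4$ and $\partial J$ has a bounded selection on $\mathcal O$. Since $\sigma_{\partial J(x)}(2h)\le-2\Delta(x)$, Lemma 3.5 gives $x'\in\mathcal O$ with $\Delta(x')\ge2\Delta(x)$. Hence $\Delta\equiv0$. Every descent step in $\operatorname{Ker}A$ then leads to a solution, so it has length at most $r/4$. Apply Theorem 3.6 with $\eta=r/2$. $\square$

## 4 Applications

### 4.1 Group sparse regularization optimization

Let $J(x)=\sum_S\|x_S\|$, where $S$ runs over a partition of $\{1,\dots,n\}$. Fix a nonempty set $I$ of active groups and magnitudes $r_S>0$ for $S\in I$. Put
$$r=\min_{S\in I}r_S,\qquad D=\sum_{S\in I}(|S|-1).$$
For unit vectors $u=(u_S)_{S\in I}$, let $x(u)$ have blocks $r_Su_S$ for $S\in I$ and zero blocks elsewhere. Under $\mathbb P$, the $u_S$ are independent and uniform. In this model Corollary 3.7(i) has an explicit multiplicative form. The proof uses the familiar idea, going back to Minty, that adding a monotone map to the identity cannot decrease distances.

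**Theorem 4.1.** *For all $A$, $a\ge0$ and $0<\eta<r$,*
$$\mathbb P\{\alpha_\eta\le a\}\le\mathbb P\{\alpha\le a\}\le(1-\eta/r)^{-D}\,\mathbb P\{\alpha_\eta\le a\}.$$

*Proof.* The first inequality holds because $\alpha\le\alpha_\eta$. For the second, note that $\alpha=\alpha_*$ here, and that
$$\sigma_{\partial J(x(u))}(h)=\varphi(u,h):=\sum_{S\in I}\langle u_S,h_S\rangle+\sum_{S\notin I}\|h_S\|.$$
For each $u$ with $\alpha(x(u))\le a$, let $h=h(u)$ minimize $\varphi(u,\cdot)$ over $\{h:\|h\|=1,\ \|Ah\|\le a\}$. Then $\varphi(u,h)\le0$. For two such pairs $(u,h)$ and $(u',h')$, minimality gives
$$\sum_{S\in I}\langle u_S-u'_S,h_S-h'_S\rangle\le0. \tag{4.1}$$

Put $s=\eta/r$. For $S\in I$, let $l_S$ be the positive number for which $w_S:=l_Su_S-sh_S$ is a unit vector. Then $l_S\ge1-s$, and
$$\|w_S+sh_S\|-1=l_S-1=\langle u_S,w_S\rangle-1+s\langle u_S,h_S\rangle\le s\langle u_S,h_S\rangle .$$
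Since $\eta/r_S\le s$, convexity gives $\|r_Sw_S+\eta h_S\|-r_S\le\eta\langle u_S,h_S\rangle$. Summing over all groups shows that $\eta h$ is a descent step at $x(w)$. Thus $\alpha_\eta(x(w))\le a$.

By (4.1), and because $u_S$ and $u'_S$ are unit vectors,
$$\langle u-u',w-w'\rangle\ge\sum_{S\in I}\frac{l_S+l'_S}{2}\|u_S-u'_S\|^2\ge(1-s)\|u-u'\|^2 .$$
So $u\mapsto w$ maps $\{\alpha\le a\}$ injectively into $\{\alpha_\eta\le a\}$, and its inverse is $(1-s)^{-1}$-Lipschitz. Since $\mathbb P$ is a multiple of $D$-dimensional Hausdorff measure, the result follows. $\square$

The inequalities may be averaged over a random $A$ independent of $u$. For instance, failure probability $p$ at the single accuracy $r/2$ gives failure probability at most $2^Dp$ for exact recovery with a linear rate.

**Remark 4.1.** Take $J(u,t)=\|u\|+|t|$ on $\mathbb R^{D+1}\times\mathbb R$ with $D\ge1$, and signals $(u,0)$ with $\|u\|=1$. Let $\operatorname{Ker}A$ be spanned by $(-e_1,\theta)$, where $0<\theta<1$, and put $\tau=\eta/\sqrt{1+\theta^2}$. Direct calculation gives
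$$\alpha=0\iff|u_1|\ge\theta,\qquad\alpha_\eta=0\iff|u_1|\ge\theta+\tfrac12\tau(1-\theta^2).$$
For fixed $\theta$, this shows that the order $\eta$ in Corollary 3.7 is optimal. As $\theta\uparrow1$, the ratio of the two probabilities tends to $(1-\eta/\sqrt2)^{-D/2}$. So the factor in Theorem 4.1 must be exponential in $D\eta/r$.

### 4.2 Nuclear norm optimization

Let $J=\|\cdot\|_*$, and let $\Phi$ be the measurement map. Let $X_0\ne0$ have smallest nonzero singular value $r$. The next result removes an additive term from an error bound.

**Corollary 4.2.** *Let $K>0$ and $0<\tau\le r/4$. Suppose that*
$$\|X'-X\|\le K\|\Phi(X'-X)\|+\tau$$
*for every $X\in B_{8\tau}(X_0)$ with the same singular values as $X_0$, and every $X'$ with $\|X'\|_*\le\|X\|_*$. Then $X_0$ is a sharp solution satisfying (SR), and the error of (1.1) is at most $4K\delta$ for every $\delta$.*

*Proof.* At any such $X$, a descent step $H$ of length $\eta=2\tau$ satisfies $\|\Phi H\|\ge\tau/K$. So $\alpha^G_\eta(X_0)\ge1/(2K)$, and Theorem 3.6 applies. $\square$

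The constants do not depend on the rank or the size of the matrices.

### 4.3 Semidefinite conic gauge optimization

Let $J(X)=\langle C,X\rangle+I_{\mathcal S^n_+}(X)$, where the second term is the indicator function of the semidefinite cone. Let $X_0\succeq0$ be nonzero, with smallest positive eigenvalue $r$. Let the columns of $E$ form a basis of $\operatorname{Ker}X_0$.

**Corollary 4.3.** *The following conditions are equivalent:*

(i) *$\Phi$ is injective on $T=\{H:E^THE=0\}$, and $C-\Phi^*y=EWE^T$ for some $y$ and some $W\succ0$;*

(ii) *there is $\eta\in(0,r/2]$ such that, for every $X\in B_{4\eta}(X_0)$ with the same eigenvalues as $X_0$,*
$$X'\succeq0,\quad\Phi X'=\Phi X,\quad\langle C,X'\rangle\le\langle C,X\rangle\quad\Longrightarrow\quad\|X'-X\|<\eta .$$

*Proof.* We have $\partial J(X_0)=\{C-EWE^T:W\succeq0\}$. The set $\partial J(X_0)+\operatorname{Im}\Phi^*$ has full dimension exactly when $T\cap\operatorname{Ker}\Phi=\{0\}$. Its relative interior is $\operatorname{ri}\partial J(X_0)+\operatorname{Im}\Phi^*$. Hence (i) is (SR), and Theorem 3.6 applies. $\square$

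Thus approximate recovery near $X_0$ forces dual attainment and strict complementarity. In contrast with [10], no Slater point is required. In contrast with [8], $X_0$ need not be generic and exact uniqueness is not assumed.

## 5 Conclusion

We have shown that sharpness, the strict Robinson condition and the linear recovery rate can be deduced from descent steps of one fixed length. For definable gauges, this holds uniformly in $A$ and with almost the same constant, outside a set of signals whose volume has the optimal order $\sqrt\eta$. For polyhedral spectral gauges, it holds at every signal once nearby rotations are tested, with no loss in the constant and no dependence on the dimension. For group sparsity, the cost in probability is explicit. We do not know whether the nuclear norm admits a comparable explicit bound.

## References

[1] E. Asplund, A $k$-extreme point is the limit of $k$-exposed points, *Israel J. Math.* 1 (1963), 161–162.

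[2] R. Bhatia, *Matrix Analysis*, Springer, 1997.

[3] J. Bolte, A. Daniilidis, A. S. Lewis, Generic optimality conditions for semialgebraic convex programs, *Math. Oper. Res.* 36 (2011), 55–70.

[4] V. Chandrasekaran, B. Recht, P. A. Parrilo, A. S. Willsky, The convex geometry of linear inverse problems, *Found. Comput. Math.* 12 (2012), 805–849.

[5] L. van den Dries, C. Miller, Geometric categories and o-minimal structures, *Duke Math. J.* 84 (1996), 497–540.

[6] J. Fadili, T. T. A. Nghia, D. N. Phan, Geometric characterizations for strong minima with applications to nuclear norm minimization problems, arXiv:2308.09224.

[7] J. Fadili, T. T. A. Nghia, T. T. T. Tran, Sharp, strong and unique minimizers for low complexity robust recovery, arXiv:2111.05444.

[8] S. J. Gortler, D. P. Thurston, Characterizing the universal rigidity of generic frameworks, *Discrete Comput. Geom.* 51 (2014), 1017–1036.

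[9] M. Grasmair, M. Haltmeier, O. Scherzer, Necessary and sufficient conditions for linear convergence of $\ell^1$-regularization, *Comm. Pure Appl. Math.* 64 (2011), 161–182.

[10] J. He, C. Kan, W. Song, On solution uniqueness and robust recovery for sparse regularization with a gauge: from dual point of view, arXiv:2312.11168.

[11] B. S. Kashin, V. N. Temlyakov, A remark on compressed sensing, *Math. Notes* 82 (2007), 748–755.

[12] J. Kostin, F. Krahmer, D. Stöger, How robust is randomized blind deconvolution via nuclear norm minimization against adversarial noise?, arXiv:2303.10030.

[13] F. Krahmer, D. Stöger, On the convex geometry of blind deconvolution and matrix completion, *Comm. Pure Appl. Math.* 74 (2021), 790–832.

[14] T. T. A. Nghia, H. N. Pham, N. V. Vo, Stable recovery of regularized linear inverse problems, *Inverse Problems* 41 (2025), 065018.

[15] T. T. A. Nghia, H. N. Pham, N. V. Vo, K. V. H. Vu, Isolated calmness of regularized linear inverse problems, arXiv:2609.06238.

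[16] Y. Plan, R. Vershynin, The generalized Lasso with non-linear observations, *IEEE Trans. Inform. Theory* 62 (2016), 1528–1537.

[17] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[18] Y. Yomdin, G. Comte, *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Math. 1834, Springer, 2004.
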